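# Optimal Overlap in Scenario Grouping for Multistage Mixed-Integer Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Scenario grouping bounds the optimal value of a multistage mixed-integer distributionally robust optimization (DRO) problem by solving small subproblems, usually on a partition of the scenarios. We determine how many times, on average, each scenario must be used for such a bound to be tight. We consider nested ϕ-divergence ambiguity sets over a fixed number $T\ge2$ of random stages, with stagewise constant branching, binary state variables, relatively complete recourse, and total costs in $[0,1]$. A method sees the problem only through subproblems whose size is bounded independently of the tree, and its bound must always be valid. We prove that the worst-case expected gap can be made arbitrarily small if and only if the average overlap $d$ is at least $(u_+/u_-)^{T-1}$, where $u_-$ and $u_+$ are the endpoints of the domain of ϕ. Hence partitions do not suffice for any ϕ, and nested mean-CVaR has an exact finite threshold. The optimal gap is of order $1/d$ for CVaR, $d^{-1/2}$ for the modified $\chi^2$ distance, and $1/\log d$ for the Kullback-Leibler divergence. It stays bounded away from zero for the variation distance. The positive results are attained by a nonadaptive dissection built from expander graphs. The negative results hold for adaptive, randomized methods with arbitrary subproblem objectives.

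**Keywords:** Multistage Distributionally Robust Optimization, Bounding, Scenario Grouping, Phi-Divergences, Mean-CVaR, Expander Graphs.

## 1 Introduction

Multistage mixed-integer models in production, energy and finance are often too large for a solver, particularly when they also hedge against errors in the assumed probabilities. A feasible policy can usually be found by heuristics. Certifying its quality requires a lower bound (LB) on the optimal value. Scenario grouping produces one by solving the problem on small subgroups of scenarios and combining the optimal values.

For expected-value objectives, this idea goes back to [5] and was developed into hierarchies of bounds in [12, 13, 18]. Partitions are sampled and recombined in [2] and optimized in [17]; see [14] for a recent survey. Subgroups may overlap in several of these schemes, but averaging over a partition already gives a valid LB. Conditional sampling also makes the subproblems representative of the whole tree [19].

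For nested risk measures, [15] obtains LBs under a combination of the mean and the Conditional Value-at-Risk (mean-CVaR). The work closest to ours is that of Bayraksan, Maggioni, Faccini and Yang [4], who treat ϕ-divergences and the Wasserstein distance. They divide the radius of the ambiguity set between the subgroups and the rule that combines them, and they ask for an optimal way to partition the tree. Their theoretical results concern validity. They leave open whether small subgroups can certify a small gap, and how much work this takes.

We answer this question in the worst case, for a fixed number $T\ge 2$ of random stages and under the assumptions of Section 2.1. The deciding quantity is the *overlap* $d$: the total number of scenarios in all subproblems, divided by the number of scenarios in the tree. Arbitrarily tight LBs are possible exactly when $d$ is at least the ratio between the largest and the smallest likelihood ratio that the ambiguity sets can produce before the last stage. This threshold always exceeds one, so optimizing the partition is not enough. It is finite for mean-CVaR. For the ϕ-divergences in [4] it is infinite, and we determine the optimal gap as a function of $d$ up to constant factors.

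To the best of our knowledge, neither the threshold nor these rates were known. The distinction between linear and superlinear growth of ϕ is not new. It separates the divergences that can "pop" scenarios from those that cannot [3], and Li [11] shows that it governs the sample complexity of estimating a one-stage worst-case expectation; see also [7]. Those results concern the size of one sample. The need for overlap persists when every subgroup is a very large sample.

Our construction uses the Ramanujan coverings of [8], a variant of Tanner's expansion bound [20], and a variant of the alias method [21]. The negative results use an indistinguishability argument in the style of [16] and a rounding idea from [10].

Section 2 gives the setting and the main theorem. Section 3 constructs the LBs. Section 4 proves that they are optimal and discusses the scope of the results. Section 5 concludes, and Appendix A proves three auxiliary lemmas.

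## 2 Basic facts and notation

We write $[k]=\{1,\dots,k\}$ and use $\operatorname{avg}$ for an arithmetic mean.

### 2.1 Multistage DRO

Decisions are made at stages $t=0,\dots,T$, so $T=1$ is the two-stage case. Let $\Omega_t$ be the set of stage-$t$ nodes of a scenario tree. Every node of $\Omega_{t-1}$ has $B_t\ge1$ children. The set of scenarios is $\Omega=\Omega_T$, and $N=|\Omega|$. Each nonleaf node $m$ has an arbitrary positive nominal distribution $q_m$ on its children. The nominal probability of reaching $m$ is $Q(m)$.

Given a divergence $\Delta_\phi$ and a radius $\rho>0$, the one-step risk of a vector $V$ is

$$\mathcal R(V;q)=\max\{\mathbb E_p[V]:\ \Delta_\phi(p,q)\le\rho\}.$$

Applying $\mathcal R(\cdot\,;q_m)$ backward through the tree defines the nested risk $\mathfrak R(v)$ of $v\in\mathbb R^\Omega$. Equivalently, $\mathfrak R(v)=\max_P\mathbb E_P[v]$, where $P$ ranges over the *nested ambiguity set*. This set consists of the measures generated by conditional distributions $p_m$ with $\Delta_\phi(p_m,q_m)\le\rho$. The multistage DRO problem is

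$$z^*=\min_{\mathbf x}\ \mathfrak R\big(c(\mathbf x)\big),$$

where $\mathbf x$ ranges over feasible nonanticipative policies and $c(\mathbf x)$ is the vector of total scenario costs. We assume that all minima are attained and that the following conditions hold.

**(A1)** Every feasible sequence of decisions up to a node can be continued at each of its children. Stage costs are nonnegative and sum to at most one along every feasible sequence.

**(A2)** The feasible set and the cost at a node depend on earlier decisions only through a state $\mathbf s\in\{0,1\}^n$ chosen at its parent.

The other variables may be continuous or integer. No convexity or stagewise independence is assumed. The cost-to-go functions satisfy

$$V_m(\mathbf s)=\min_{x\in\mathcal X_m(\mathbf s)}\Big\{c_m(\mathbf s,x)+\mathcal R\big((V_j(\mathbf s(x)))_j\,;q_m\big)\Big\},\tag{1}$$

where $j$ ranges over the children of $m$ and the risk term is absent at the leaves. We consider only reachable states, so $0\le V_m\le1$.

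### 2.2 ϕ-divergences

Let $\phi:[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous and finite near $1$, with $\phi(1)=0$. Put $\Delta_\phi(p,q)=\sum_jq_j\phi(p_j/q_j)$, with the usual conventions when $q_j=0$ (see [4]). This function is jointly convex. It also satisfies the *data-processing inequality*: merging outcomes does not increase it.

We call ϕ *superlinear* if $\phi(u)/u\to\infty$ as $u\to\infty$. Define

$$u_-=\inf\{u:\phi(u)<\infty\},\qquad u_+=\sup\{u:\phi(u)<\infty\},\qquad d^*=(u_+/u_-)^{T-1},$$

with $d^*=\infty$ if $u_-=0$ or $u_+=\infty$. The risk measure $(1-\mu)\mathbb E+\mu\,\mathrm{CVaR}_\alpha$, with tail probability $\alpha\in(0,1)$ and $\mu\in(0,1]$, is a special case. It corresponds to $\phi=0$ on $[1-\mu,\,1-\mu+\mu/\alpha]$ and $\phi=\infty$ elsewhere.

The largest probability that an event of nominal probability $s\in[0,1]$ can receive is

$$h(s)=\max\big\{p\in[0,1]:\ \Delta_\phi\big((p,1-p),(s,1-s)\big)\le\rho\big\}.$$

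Put $h(s)=1$ for $s>1$. For $V$ with values in $[0,1]$, let

$$W(V;q,q')=\int_0^1\big|q(V>y)-q'(V>y)\big|\,dy.$$

**Lemma 1. (Properties of the one-step risk).**

(a) The function $h$ is concave and nondecreasing, and $\mathcal R(\mathbf 1_A;q)=h(q(A))$ if $0<q(A)<1$. As $s\downarrow0$, $h(s)/s\to u_+$. Moreover, $h(0+)=0$ if and only if ϕ is superlinear.

(b) Let ϕ be superlinear. Then $\mathcal R(V;\cdot)$ is concave, and for $V,V'$ with values in $[0,1]$,

$$|\mathcal R(V;q)-\mathcal R(V';q')|\le h\big(W(V;q,q')+\mathbb E_{q'}|V-V'|\big).\tag{2}$$

The proof is in Appendix A.1.

### 2.3 Decomposition methods and the main result

**Definition 1. (Decomposition method).** A decomposition method knows the tree, its probabilities, ϕ, $\rho$ and $n$. It learns about constraints and costs only by solving subproblems.

A subproblem consists of a nonempty subgroup $S\subseteq\Omega$ and an arbitrary objective $F$. The objective is a function of the decisions and the scenario costs on the subtree spanned by $S$. The solver returns a feasible nonanticipative policy for this subtree that minimizes $F$, together with its costs. Ties are broken by a fixed order.

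Subproblems may be chosen adaptively and at random. On every instance and in every run, we require that:

1. the output satisfies $LB\le z^*$;
2. every subgroup has at most $C(n+1)^T$ scenarios, where $C$ depends on the method but not on the instance.

The method has *overlap* $d\ge1$ if the sizes of its subgroups, counted once per solve, always sum to at most $dN$.

Solving each member of a partition once has overlap one. Because $F$ is arbitrary and may take the value $+\infty$, the definition allows any ambiguity sets within the subgroups. It also allows Lagrangian penalties [6], cuts that exclude earlier solutions [1], and fixed decisions.

For fixed ϕ, $\rho$ and $T$, the best gap that can be guaranteed with overlap $d$ is

$$G(d)=\inf_{\text{methods with overlap }d}\ \ \sup_{\text{instances}}\ \mathbb E[z^*-LB].$$

The expectation is over the random choices of the method. The supremum is over all trees, all $n$, and all problems satisfying (A1) and (A2). Thus $G(d)=0$ means that every positive tolerance can be met with overlap $d$, for a suitable constant $C$.

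**Theorem 1. (Optimal overlap).** Let $T\ge2$.

(i) For $1\le d<\infty$, we have $G(d)=0$ if and only if $d\ge d^*$.

(ii) We have $G(d)\to0$ as $d\to\infty$ if and only if ϕ is superlinear.

(iii) The function $G$ behaves as shown in Table 1.

| Ambiguity set | $\phi(u)$ | $G(d)$ |
|---|---|---|
| Mean-CVaR, $\mu<1$ | $0$ on $[1-\mu,1-\mu+\mu/\alpha]$ | zero iff $d\ge\big(1+\frac{\mu}{\alpha(1-\mu)}\big)^{T-1}$ |
| CVaR | $0$ on $[0,1/\alpha]$ | $\Theta(1/d)$ |
| Cressie-Read, $\theta>1$ | $\frac{u^\theta-\theta u+\theta-1}{\theta(\theta-1)}$ | $\Theta(d^{-(\theta-1)/\theta})$ |
| χ-divergence of order $\theta>1$ | $\lvert u-1\rvert^\theta$ | $\Theta(d^{-(\theta-1)/\theta})$ |
| Modified $\chi^2$ | $(u-1)^2$ | $\Theta(d^{-1/2})$ |
| Kullback-Leibler (KL) | $u\log u-u+1$ | $\Theta(1/\log d)$ |
| J-divergence | $(u-1)\log u$ | $\Theta(1/\log d)$ |
| Variation, Hellinger, $\chi^2$, Burg | linear growth | $\Theta(1)$ |

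Table 1: The optimal gap. Orders are for $d\to\infty$, with constants depending on ϕ, $\rho$ and $T$.

For example, consider three-stage problems ($T=2$) under mean-CVaR with $\mu=1/2$ and $\alpha=1/4$. Arbitrarily tight LBs can be guaranteed with overlap five, and with no smaller overlap.

## 3 Lower bounds from overlapping subgroups

Throughout this section ϕ is superlinear. We begin with an example of the difficulty.

**Example 1.** Take an equiprobable tree with $T=2$, $B_1=2$ and $B_2=4$, no decisions, and the modified $\chi^2$ distance with $\rho=1$. The cost is one at child 1 of the first node and at child 3 of the second node, and zero elsewhere. Then $z^*=h(1/4)=(1+\sqrt3)/4$.

Let one subgroup contain children 1 and 2 of both nodes, and let the other contain the remaining scenarios. On two equiprobable outcomes, the ball of radius one is the whole simplex. Both subproblems therefore have value $1>z^*$. In particular, the first-level bound of [4, Proposition 6], with intra-group radius one and inter-group radius zero, is not valid for arbitrary dissections. The example does not concern the multi-level bound of [4].

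In this example, each subproblem gives a node high weight precisely when the children that it retains are expensive. We offset this effect by offering several blocks of children at the node and charging only the cheapest. If the blocks are shared among sufficiently many subgroups, this choice compensates for the reweighting.

### 3.1 An expanding cover

Fix $1\le\Lambda<d$ and a rational number $d_0\in(\Lambda,d)$. Choose an integer $D\ge4$ so large that $\lambda:=2/\sqrt D$ satisfies

$$\Lambda\big(1+(d_0-1)\lambda^2\big)\le d_0.\tag{3}$$

By [8, Corollary 1.3], for every $K\ge1$ the complete bipartite graph with $D$ vertices on each side has a $K$-fold covering whose new eigenvalues have absolute value at most $2\sqrt{D-1}$. The eigenvalues of the base graph are $\pm D$ and $0$. We call the vertices on one side of the covering *cells* and label them $\sigma=(i,k)\in[D]\times[K]$. We call the $DK$ vertices on the other side *packs*. The graph is $D$-regular and has two properties.

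**(E1)** For each $i\in[D]$, every pack is adjacent to exactly one cell of the form $(i,k)$.

**(E2)** Averaging a function on either side over neighbors gives a function on the other side with the same mean and at most $\lambda^2$ times the variance.

Split every pack into $r$ *blocks*, and label each block with a list of cells adjacent to the pack. Choose the labels so that the list of a uniformly random block has length $\lfloor d_0\rfloor$ or $\lfloor d_0\rfloor+1$, with mean $d_0$. Given its length, the entries of the list must be independent and uniform over the $D$ adjacent cells. This is possible with $r$ equal to $D^{\lfloor d_0\rfloor+1}$ times the denominator of $d_0$, so $r$ does not depend on $K$.

Write $\beta\to\sigma$ if $\sigma$ appears in the list of block $\beta$. Each cell receives between $1$ and $Dr$ blocks. On average, a block goes to at most $d_0$ cells.

**Proposition 1. (Compensation for reweighting).** Let $Y_\beta$ be real numbers indexed by the blocks. Let $w_\sigma>0$ be weights on the cells with $\max_\sigma w_\sigma\le\Lambda\min_\sigma w_\sigma$. Then

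$$\sum_\sigma w_\sigma\min_{\beta\to\sigma}Y_\beta\ \le\ \Big(\sum_\sigma w_\sigma\Big)\operatorname{avg}_\beta Y_\beta.$$

*Proof.* Let $\mathcal F$ be a set containing a fraction $f>0$ of the cells. Call a block *covered* if its list meets $\mathcal F$. For a uniformly random pack, let $\gamma$ be the fraction of its neighbors that lie in $\mathcal F$. By (E2),

$$\mathbb E\gamma=f,\qquad\mathbb E\gamma^2\le f^2+\lambda^2f(1-f).$$

With $\vartheta=d_0-\lfloor d_0\rfloor$, the fraction of uncovered blocks in the pack is

$$(1-\gamma)^{\lfloor d_0\rfloor}(1-\vartheta\gamma)\le(1-\gamma)e^{-(d_0-1)\gamma}\le\frac{1-\gamma}{1+(d_0-1)\gamma}.$$

By the Cauchy-Schwarz inequality and (3), the overall fraction of covered blocks is therefore at least

$$\begin{aligned}\mathbb E\frac{d_0\gamma}{1+(d_0-1)\gamma}&\ge\frac{d_0(\mathbb E\gamma)^2}{\mathbb E\gamma+(d_0-1)\mathbb E\gamma^2}\\&\ge\frac{d_0f}{d_0f+(1-f)\big(1+(d_0-1)\lambda^2\big)}\ \ge\ \frac{\Lambda f}{\Lambda f+1-f}.\end{aligned}$$

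The last expression is at least $\sum_{\sigma\in\mathcal F}w_\sigma/\sum_\sigma w_\sigma$.

For a real number $y$, apply this to $\mathcal F=\{\sigma:\min_{\beta\to\sigma}Y_\beta>y\}$. Every covered block has $Y_\beta>y$. Hence the distribution of the cell minima under the normalized weights is stochastically dominated by the distribution of $Y$ under uniform weights. Comparing the means gives the result. □

### 3.2 Dissecting the scenario tree

The next lemma allows us to handle unequal nominal probabilities. It is proved in Appendix A.2.

**Lemma 2. (Slots).** For every integer $M\ge1$, a distribution on $B$ points is the average of $M$ distributions, called *slots*, each supported on at most $\lceil B/M\rceil+1$ points.

Fix $\zeta>0$ with $d_0(1+2\zeta)^T\le d$, and an integer $b\ge1$. Call stage $t$ *split* if $\zeta B_t\ge Drb$. If no stage is split, then $N\le(Drb/\zeta)^T$ and we solve the original problem. Otherwise, let $\tau$ be the last split stage.

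For a split stage $t$, use the cover of Section 3.1 with $K=K_t:=\lfloor\zeta B_t/(Drb)\rfloor$. At each $m\in\Omega_{t-1}$, write $q_m$ as the average of $M_t:=K_tDrb$ slots. Distribute these slots uniformly at random among the blocks, $b$ to each block.

Let $q_{m,\beta}$ be the average of the slots in block $\beta$. Let $q_m^{\sigma}$ be the average of all slots in the $D$ packs adjacent to cell $\sigma$. For a stage that is not split, put $K_t=1$ and $q_m^\sigma=q_m$. By (E1),

$$\operatorname{avg}_{k}\,q_m^{(i,k)}=q_m\qquad\text{for every }i\in[D].\tag{4}$$

The subgroups are indexed by

$$g=(i,k_1,\dots,k_\tau)\in[D]\times[K_1]\times\dots\times[K_\tau].$$

Subproblem $g$ has the original constraints and costs. Its one-step risk at $m\in\Omega_{t-1}$ is

$$\mathcal R^g_m(V)=\begin{cases}\mathcal R\big(V;q_m^{(i,k_t)}\big),&t<\tau,\\[2pt]\min_{\beta\to(i,k_\tau)}\mathcal R(V;q_{m,\beta}),&t=\tau,\\[2pt]\mathcal R(V;q_m),&t>\tau.\end{cases}\tag{5}$$

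This is a nested DRO problem with the original radius and one extra discrete decision, the choice of a block, at each node of stage $\tau-1$. Since ϕ is superlinear, only children in the supports of the distributions in (5) matter. Let $S_g$ be the set of scenarios reached through these supports, and let $z_g$ be the optimal value of the subproblem.

**Proposition 2. (Size and overlap).** We have $|S_g|\le\big((2+2/\zeta)Drb\big)^T$ for every $g$, and $\sum_g|S_g|\le dN$.

*Proof.* At a split stage, $\zeta B_t/2\le M_t\le\zeta B_t$. A slot is supported on at most $a_t:=B_t/M_t+2\le2+2/\zeta$ children, and $M_ta_t\le(1+2\zeta)B_t$. A subgroup uses at most $Drb$ slots per node. At any other stage, $B_t<Drb/\zeta$. This proves the first claim.

Fix $\sigma=(i,k_\tau)$. Summing $|S_g|$ over $k_1,\dots,k_{\tau-1}$ gives at most

$$|\{\beta:\beta\to\sigma\}|\;b\,a_\tau\prod_{t\ne\tau}(1+2\zeta)B_t.$$

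There are at most $d_0M_\tau/b$ pairs $\beta\to\sigma$. Summing over $\sigma$ therefore gives at most $d_0(1+2\zeta)^TN\le dN$. □

For $t<\tau$ and $m\in\Omega_t$, let $Q_g(m)$ be the nominal probability of $m$ in subproblem $g$. It depends only on $(i,k_1,\dots,k_t)$. By (4), for each fixed $i$,

$$\operatorname{avg}_{k_1,\dots,k_t}Q_g(m)=Q(m).\tag{6}$$

Consequently, for $t\le\tau$ and any function $f$,

$$\operatorname{avg}_g\sum_{m\in\Omega_{t-1}}Q_g(m)\,f\big(m,(i,k_t)\big)=\sum_{m\in\Omega_{t-1}}Q(m)\operatorname{avg}_\sigma f(m,\sigma).\tag{7}$$

Both identities hold for every allocation of the slots.

### 3.3 Lower-bound criterion

The bound has two correction terms, and neither depends on the instance. The first is

$$\delta(\Lambda)=\inf_{a>0}\ \sup\ \mathbb E_{Q'}\big[\operatorname{dist}\big(P'/Q',\,[a,\Lambda a]\big)\big].$$

Here the supremum is over all finite trees with at most $T-1$ random stages, all nominal measures $Q'$ on their leaves, and all $P'$ in the corresponding nested ambiguity set. Section 4.3 gives upper estimates of $\delta$, which may be used in its place.

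For the second term, put $\psi_0=0$, $\psi_{t+1}(\eta)=h(\eta+\psi_t(\eta))$ and $\psi=\psi_T$. These functions are nondecreasing in $t$. By Lemma 1(a), $\psi(\eta)\to0$ as $\eta\downarrow0$.

**Proposition 3. (LB criterion).** Under (A1), for every allocation of the slots,

$$LB:=\operatorname{avg}_gz_g-\delta(\Lambda)-\psi(\lambda/2)\ \le\ z^*.\tag{8}$$

*Proof.* Let $v\in[0,1]^\Omega$ be the cost vector of an optimal policy. Let $U_m$ be its nested risk conditional on node $m$, so that $U$ equals $z^*$ at the root. For $m\in\Omega_{\tau-1}$, put

$$Y_{m,\beta}=\mathcal R\big((U_j)_j\,;q_{m,\beta}\big),\qquad U^g_m=\min_{\beta\to(i,k_\tau)}Y_{m,\beta}.$$

The block distributions average to $q_m$, so Lemma 1(b) gives

$$\operatorname{avg}_\beta Y_{m,\beta}\le U_m.\tag{9}$$

Let $\mathfrak R_g$ be the nested risk over the first $\tau-1$ random stages of subproblem $g$. It acts on vectors indexed by $\Omega_{\tau-1}$. The restriction of the optimal policy is feasible for the subproblem, so $z_g\le\mathfrak R_g(U^g)$.

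Let $L_g$ be the density, with respect to $Q_g$, of a worst-case measure for $U^g$. The same measure is feasible when evaluating $\mathfrak R_g(U)$. Therefore

$$z_g\le\mathfrak R_g(U)+\sum_{m\in\Omega_{\tau-1}}Q_g(m)L_g(m)\big(U^g_m-U_m\big).\tag{10}$$

We bound the averages of the two terms separately.

*The second term.* Fix $a>0$, and let $\bar L_g$ be the projection of $L_g$ onto $[a,\Lambda a]$. For $m\in\Omega_{\tau-1}$ and $\sigma=(i,k_\tau)$, define

$$w_{m,\sigma}=\operatorname{avg}_{k_1,\dots,k_{\tau-1}}Q_g(m)\bar L_g(m).$$

By (6), $aQ(m)\le w_{m,\sigma}\le\Lambda aQ(m)$. Proposition 1 and (9) give

$$\operatorname{avg}_g\,Q_g(m)\bar L_g(m)\big(U_m^g-U_m\big)=\operatorname{avg}_\sigma w_{m,\sigma}\Big(\min_{\beta\to\sigma}Y_{m,\beta}-U_m\Big)\le0.$$

Since $|U^g_m-U_m|\le1$, replacing $L_g$ by $\bar L_g$ changes the sum in (10) by at most $\mathbb E_{Q_g}|L_g-\bar L_g|$. Taking the infimum over $a$ shows that the second term has average at most $\delta(\Lambda)$.

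*The first term.* Let $\tilde U^g_m$ be the node values in the backward evaluation of $\mathfrak R_g(U)$. Put

$$e_t=\operatorname{avg}_g\sum_{m\in\Omega_t}Q_g(m)\,|\tilde U^g_m-U_m|,\qquad 0\le t<\tau.$$

Then $e_{\tau-1}=0$. For $1\le t<\tau$, $m\in\Omega_{t-1}$ and $\sigma=(i,k_t)$, inequality (2) gives

$$|\tilde U^g_m-U_m|\le h\Big(W\big((U_j)_j;q_m,q_m^\sigma\big)+\sum_jq_m^\sigma(j)\,|\tilde U^g_j-U_j|\Big).$$

If stage $t$ is not split, the term $W$ is zero. Otherwise, fix $y$ and assign to each pack the average, over its slots, of the probability of $\{j:U_j>y\}$. This function has mean $q_m(U>y)$ and variance at most $1/4$. Its average over the neighbors of $\sigma$ is $q_m^\sigma(U>y)$. By (E2),

$$\operatorname{avg}_\sigma|q_m^\sigma(U>y)-q_m(U>y)|\le\lambda/2.$$

Integrating over $y$ gives $\operatorname{avg}_\sigma W\le\lambda/2$. Jensen's inequality and (7) now yield $e_{t-1}\le h(\lambda/2+e_t)$. Hence

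$$\operatorname{avg}_g\mathfrak R_g(U)\le z^*+e_0\le z^*+\psi(\lambda/2).$$

Averaging (10) proves (8). □

**Remark.** If $T=2$, concavity bounds the average of the first term in (10) by $z^*$. If also $\Lambda\ge d^*$, no projection is needed. In that case $\operatorname{avg}_gz_g\le z^*$, with no correction and no restriction on the range of the costs. This applies to three-stage mean-CVaR problems whenever $d>d^*$.

### 3.4 Quality of the lower bound

**Proposition 4. (Accuracy of the subproblems).** Under (A1) and (A2),

$$\mathbb E\big[\operatorname{avg}_g|z_g-z^*|\big]\le\psi(\eta),\qquad\text{where }\ \eta=\sqrt{\frac{\log(2^{n+1}Dr)}{2b}}.$$

*Proof.* Fix $t\le\tau$, a node $m\in\Omega_{t-1}$ and a cell $\sigma$. Let $\bar W_{m,\sigma}$ be the maximum of $W\big((V_j(\mathbf s))_j;q_m,q'\big)$ over the states $\mathbf s$ that can be chosen at $m$. Here $q'=q_m^\sigma$ if $t<\tau$. If $t=\tau$, the maximum is also over $q'=q_{m,\beta}$ with $\beta\to\sigma$. The maximum has at most $2^nDr$ terms, and it is zero if stage $t$ is not split.

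At a split stage, $q'$ is the average of at least $b$ slots drawn without replacement. For fixed $\mathbf s$ and $y$, the number $q'(V>y)$ is thus a sample mean of values in $[0,1]$ whose population mean is $q_m(V>y)$. Hoeffding's exponential moment bound, which also holds without replacement [9, Theorem 4], gives

$$\mathbb E\exp\big(\gamma\,|q'(V>y)-q_m(V>y)|\big)\le2e^{\gamma^2/(8b)}\qquad(\gamma>0).$$

By Jensen's inequality in $y$, the same bound holds for $\mathbb Ee^{\gamma W}$. It follows that

$$\mathbb E\bar W_{m,\sigma}\le\inf_{\gamma>0}\Big\{\frac{\log(2^{n+1}Dr)}{\gamma}+\frac\gamma{8b}\Big\}=\eta.$$

The mappings in (5) are monotone and translation equivariant. The cost-to-go functions $V^g_m$ of subproblem $g$ therefore satisfy (1) with $\mathcal R^g_m$ as the one-step risk. Put $\epsilon^g_m=\max_{\mathbf s}|V^g_m(\mathbf s)-V_m(\mathbf s)|$, which is zero from stage $\tau$ onward. For $m\in\Omega_{t-1}$ and $\sigma=(i,k_t)$, inequality (2) gives

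$$\epsilon_m^g\le h(\bar W_{m,\sigma})\quad(t=\tau),\qquad\epsilon_m^g\le h\Big(\bar W_{m,\sigma}+\sum_jq_m^\sigma(j)\,\epsilon^g_j\Big)\quad(t<\tau).$$

Let $\bar e_t=\mathbb E\operatorname{avg}_g\sum_{m\in\Omega_t}Q_g(m)\epsilon^g_m$ for $t<\tau$, and let $\bar e_\tau=0$. Jensen's inequality and (7) give $\bar e_{t-1}\le h(\eta+\bar e_t)$. Thus $\bar e_0\le\psi(\eta)$, which is the claim. □

Propositions 3 and 4 show that

$$\mathbb E[z^*-LB]\le\delta(\Lambda)+\psi(\lambda/2)+\psi(\eta).$$

Choose $D$ large, and then take $b$ to be a large constant multiple of $n+1$. The last two terms become arbitrarily small. By Proposition 2, the construction is a decomposition method with overlap $d$. We have proved

$$G(d)\le\delta(\Lambda)\qquad\text{whenever }1\le\Lambda<d.\tag{11}$$

## 4 Limits of scenario decomposition

In this section ϕ need not be superlinear, and $T\ge2$.

### 4.1 A solution that no subproblem detects

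A valid LB must allow for any solution that is no better, on each subgroup examined, than some other solution. The next proposition makes this precise for adaptive and randomized methods.

**Proposition 5. (Hidden solution).** Fix a tree, a finite set $\mathcal Y\subset[0,1]$, and a nonempty family $\mathcal C\subseteq\mathcal Y^\Omega$ with $\mathfrak R(c)\ge z$ for all $c\in\mathcal C$. Let $l,\varepsilon>0$.

Suppose that for every sequence of subgroups of size at most $l$ and total size at most $dN$, there is a vector $v\in\mathcal Y^\Omega$ such that:

1. $\mathfrak R(v)\le z-\varepsilon$;
2. on each subgroup of the sequence, $v$ dominates some member of $\mathcal C$ coordinatewise.

Put $n=\lceil\log_2(2|\mathcal C|dN)\rceil$. Consider a method with overlap $d$ whose subgroups, for this tree and this $n$, have size at most $l$. Then its expected gap is at least $\varepsilon/2$ on some instance.

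*Proof.* Draw vectors $c^x\in\mathcal C$ independently and uniformly, one for each $x\in\{0,1\}^n$. The instance chooses $x$ at the root and carries it forward as the state. In scenario $\omega$, it chooses $y_\omega\in\mathcal Y$ with $y_\omega\ge c^x_\omega$ and pays $y_\omega$. This instance satisfies (A1) and (A2), and $z^*\ge z$.

The answer to a subproblem $(S,F)$ is obtained by scanning the pairs $(x,y)\in\{0,1\}^n\times\mathcal Y^S$ in increasing order of $F$, until a feasible pair is found. Call a pair *plausible* if $y$ dominates some member of $\mathcal C$ on $S$. Other pairs are infeasible for every draw. Reveal $c^x$ only when a plausible pair containing $x$ is first scanned.

Conditionally on the past, each revelation ends the current scan with probability at least $1/|\mathcal C|$. A scan therefore causes at most $|\mathcal C|$ revelations in expectation. There are at most $dN$ scans, so the expected number of revelations is at most $|\mathcal C|dN\le2^{n-1}$. With probability at least $1/2$, some $c^{x^\circ}$ is never revealed.

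In that event, take the vector $v$ associated with the subgroups used in the run, and replace $c^{x^\circ}$ by $v$. No scanned pair $(x^\circ,y)$ was plausible. By condition 2, no such $y$ dominates $v$ on its subgroup, so all these pairs remain infeasible. With the same random choices, the method has the same run and the same output on the modified instance.

Validity on that instance forces $LB\le\mathfrak R(v)\le z-\varepsilon$. The gap is always nonnegative, so its average over the original random instances is at least $\varepsilon/2$. □

### 4.2 A family of hard instances

We need a load-balancing lemma, proved in Appendix A.3.

**Lemma 3. (Balanced assignment).** Let $f_{ij}\in[0,\bar f]$, where $i$ ranges over a finite set and $j\in[J]$. Suppose that $\sum_{i,j}f_{ij}\le dJ$. Then there is an assignment $i\mapsto j(i)$ such that

$$\sum_{i:\,j(i)=j}f_{ij}\le d/J+J\bar f\qquad\text{for every }j\in[J].$$

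Fix $d'>d$ and integers $J>d'$ and $H\ge1$. Take an equiprobable tree for the first $T-1$ random stages, with $B_1$ a multiple of $J$. Label its terminal nodes by $(j_1,\dots,j_{T-1})$, and divide $[B_1]$ into intervals of length $J$. A *class* consists of the $J$ nodes that have $j_1$ in a given interval and share given values of $j_2,\dots,j_{T-1}$. Put

$$\kappa_1=h(1/H),\qquad\kappa_0=h\big(d'/(JH)\big).$$

**Proposition 6. (Gap forced by limited overlap).** Let $E$ be a class, let $j\in E$, and let $P$ belong to the nested ambiguity set of the first $T-1$ random stages. Then

$$2G(d)\ \ge\ (\kappa_1-\kappa_0)P(j)-\kappa_0P(E\setminus\{j\}).\tag{12}$$

*Proof.* Denote the right-hand side by $\varepsilon$. We may assume that $\varepsilon>0$. Give every node of $\Omega_{T-1}$ a set of $HN_0$ equiprobable children, divided into $H$ numbered *regions* of size $N_0$.

For each class $E'$, each $j'\in E'$ and each region number, include in $\mathcal C$ the cost vector that equals:

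- $1$ on that region of $j'$;
- $0$ on all other scenarios passing through $E'$;
- $\kappa_0$ on all remaining scenarios.

Its conditional risk is $\kappa_1$ at $j'$, zero at the other nodes of $E'$, and $\kappa_0$ at all other nodes of $\Omega_{T-1}$. All pairs $(E',j')$ are equivalent under symmetries of the tree. Hence every member of $\mathcal C$ has risk at least $z:=\kappa_0+\varepsilon$.

Let $l=(d'-d)N_0/J^2$. Consider subgroups $S_i$ of size at most $l$ and total size at most $dN$. The pairs formed by a class and a region number partition $\Omega$ into sets of size $JN_0$. For at least one such pair, the intersections of its set with the $S_i$ have total size at most $dJN_0$.

Fix this pair. Number the nodes of its class by $1,\dots,J$, and let $A_1,\dots,A_J$ be their regions with the chosen number. Apply Lemma 3 with $f_{ij}=|S_i\cap A_j|/N_0$ and $\bar f=l/N_0$. We obtain an assignment $j(i)$ in which every load is at most $d'/J$.

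Define $v=1$ on $\bigcup_i(S_i\cap A_{j(i)})$. Put $v=0$ on the other scenarios passing through the class, and $v=\kappa_0$ elsewhere. On $S_i$, this vector dominates the member of $\mathcal C$ associated with $A_{j(i)}$.

At each node of the class, the event $\{v=1\}$ has conditional probability at most $d'/(JH)$. Every node of $\Omega_{T-1}$ therefore has conditional risk at most $\kappa_0$. Thus $\mathfrak R(v)\le\kappa_0=z-\varepsilon$.

The hypotheses of Proposition 5 hold with $\mathcal Y=\{0,\kappa_0,1\}$. As $N_0\to\infty$, the size of $\mathcal C$ stays fixed, so $n=O(\log N_0)$, while $l$ grows linearly. For any given method, $C(n+1)^T\le l$ once $N_0$ is large enough. This proves (12). □

### 4.3 Proof of Theorem 1

**Step 1: Linear growth.** Suppose that ϕ is not superlinear, so that $d^*=\infty$. Take $B_1=\dots=B_{T-1}=1$ and $N$ equiprobable scenarios. Let $\mathcal C$ consist of the indicators of single scenarios. Each has risk at least $h(0+)>0$.

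Every subgroup with fewer than $N$ scenarios misses some scenario, so $v=0$ satisfies the conditions of Proposition 5 with $l=N-1$. Here $n=O(\log N)$. Letting $N\to\infty$ gives

$$G(d)\ge h(0+)/2\qquad\text{for every }d.$$

Since $G\le1$, this proves the theorem for such ϕ. From now on, ϕ is superlinear.

**Step 2: Sufficiency of $d^*$.** Suppose that $u_+<\infty$. Every likelihood ratio $L=P'/Q'$ in the definition of $\delta$ lies in $[u_-^{T-1},u_+^{T-1}]$. Take $a=u_+^{T-1}/\Lambda$ and let $\Lambda\uparrow d$ in (11). We obtain

$$G(d)\le\max\big\{0,\ u_+^{T-1}/d-u_-^{T-1}\big\}\qquad(d>1).\tag{13}$$

In particular, $G(d)=0$ for $d\ge d^*$.

**Step 3: Necessity when $u_+<\infty$.** Let $d<d^*$. Choose $u_-<u_1<1<u_2<u_+$, a number $d'>d$ and an integer $J>d'$ such that

$$(1-d'/J)\,u_2^{T-1}>d'\,u_1^{T-1}.$$

By Lemma 1(a), $\kappa_0/\kappa_1\to d'/J$ as $H\to\infty$. We can therefore fix $H$ with

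$$(\kappa_1-\kappa_0)\,u_2^{T-1}>\kappa_0(J-1)\,u_1^{T-1}.\tag{14}$$

Take $B_1=\dots=B_{T-1}=B$, a large multiple of $J$. Give likelihood ratio $u_2$ to each branch on the path to $j$, and $u_1$ to each branch on the paths to $E\setminus\{j\}$. These paths meet only at the root. At every node, spread the remaining probability uniformly over the other branches.

The likelihood ratios of those other branches tend to one as $B\to\infty$. All the conditional divergences thus tend to zero, and the resulting measure $P$ is feasible for large $B$. It satisfies

$$P(j)=(u_2/B)^{T-1},\qquad P(E\setminus\{j\})=(J-1)(u_1/B)^{T-1}.$$

By (12) and (14), $G(d)>0$.

**Step 4: Two quantitative obstructions.** Fix $s_0\in(0,1/2]$ with $h(s_0)\le1/2$. In Proposition 6, take

$$H=1,\qquad d'=2d,\qquad J=\lceil2d/s_0\rceil,\qquad B_1=B,\qquad B_t=1\ \ (1<t<T).$$

Then $\kappa_1=1$ and $\kappa_0\le1/2$.

First put $P(j)=h(1/B)$ and spread the remaining probability uniformly. Since $h(1/B)\ge1/B$, every other node has probability at most $1/B$. Hence

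$$2G(d)\ge\tfrac12h(1/B)-J/B\qquad\text{for every multiple }B\text{ of }J.\tag{15}$$

If $u_+=\infty$, then $Bh(1/B)\to\infty$, so $G(d)>0$. This completes the proof of (i).

Next suppose that $\phi(0)<\infty$. Choose $\nu\in(0,1/2]$, with $1/\nu$ an integer, so small that

$$\nu\big(\rho+\phi(0)\big)+\phi\big(1/(1-\nu)\big)\le\rho.$$

Take $B=J/\nu$. Put $P(j)=\nu h(1/B)$ and $P(E\setminus\{j\})=0$, and spread the rest uniformly outside $E$. By convexity, node $j$ contributes at most

$$B^{-1}\big[\nu\,\phi\big(Bh(1/B)\big)+\phi(0)\big]\le\nu\rho+\phi(0)/B$$

to the divergence. The whole class thus contributes at most $\nu(\rho+\phi(0))$. Outside $E$, the likelihood ratio lies in $[1,1/(1-\nu)]$. So $P$ is feasible, and (12) gives $G(d)\ge\nu h(\nu/J)/4$. Since $J\le3d/s_0$ and $h$ is concave,

$$G(d)\ge\frac{\nu^2s_0}{12}\,h(1/d).\tag{16}$$

**Step 5: Convergence.** For every likelihood ratio $L$ in the definition of $\delta$,

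$$\mathbb E_{Q'}\operatorname{dist}(L,[a,\Lambda a])\le a+P'(L>\Lambda a).\tag{17}$$

By (2), $\mathcal R(V;q)\le h(\mathbb E_qV)$ for $V$ with values in $[0,1]$. Iterating this bound and using Jensen's inequality gives $P'(A)\le h^{\circ(T-1)}(Q'(A))$ for every event $A$, where $h^{\circ(T-1)}$ is the $(T-1)$-fold composition of $h$.

Markov's inequality gives $Q'(L>\Lambda a)\le1/(\Lambda a)$. With $a=\Lambda^{-1/2}$, we obtain

$$\delta(\Lambda)\le\Lambda^{-1/2}+h^{\circ(T-1)}(\Lambda^{-1/2})\longrightarrow0\qquad(\Lambda\to\infty).$$

Together with (11), this proves (ii).

**Step 6: Rates.** We use (11) with $\Lambda=d/2$.

*CVaR.* Inequalities (13) and (16), with $h(s)\ge s$, give $G(d)=\Theta(1/d)$.

*Cressie-Read and χ-divergences with $\theta>1$.* These include the modified $\chi^2$ distance. There is a constant $C_1\ge1$ such that

$$u^\theta\le C_1(1+\phi(u)),\qquad\phi(u)\le C_1(1+u^\theta)\qquad(u\ge0).$$

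Conditioning stage by stage gives $\mathbb E_{Q'}L^\theta\le(C_1(1+\rho))^{T-1}$. Hence $P'(L>\Lambda a)=O((\Lambda a)^{1-\theta})$. Taking $a=\Lambda^{-(\theta-1)/\theta}$ in (17) proves the upper estimate.

For the lower estimate, put $p=c\,s^{(\theta-1)/\theta}$, where $C_1c^\theta=\rho/2$. Then $s\phi(p/s)\le C_1s+\rho/2$, and the other term of the two-point divergence tends to zero as $s\downarrow0$. Thus $h(s)\ge p$ for small $s$, and (16) applies.

*KL and J-divergence.* The J-divergence dominates the KL divergence. In both cases, the chain rule for the KL divergence gives $\mathbb E_{Q'}[L\log L]\le(T-1)\rho$. Since $u\log u\ge-1$, for $\Lambda>1$ we have

$$P'\big(L>\sqrt\Lambda\big)\le\frac{(T-1)\rho+1}{\log\sqrt\Lambda}.$$

Taking $a=\Lambda^{-1/2}$ in (17) gives $G(d)=O(1/\log d)$.

Both functions satisfy $\phi(u)\le u\log u$ for $u\ge1$. The same two-point calculation then gives $h(s)\ge\rho/(2\log(1/s))$ for small $s$. Inequality (15) with $B=J\lceil d\rceil=O(d^2)$ gives the matching lower estimate. This proves (iii). □

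### 4.4 Discussion

**The role of nesting.** Section 3 also applies when $T=1$ and ϕ is superlinear. It applies as well to expected-value problems with any $T$, where $h(s)=s$. In both cases $\delta\equiv0$, so $G(d)=0$ for every $d>1$. The threshold arises because an ambiguous stage is followed by further uncertainty.

**Larger subgroups.** The negative results remain true if the size limit in Definition 1 is replaced by any limit that is $o(N)$. Indeed, in Proposition 6 and in Step 1, $l$ is at least a fixed positive fraction of $N$.

**Continuous states.** The validity of (8) does not use (A2). In Proposition 4, the states being binary serves only to count the vectors $(V_j(\mathbf s))_j$. Suppose instead that, at each node, these vectors lie within $\eta'$ of at most $2^n$ representatives among them, in the maximum norm. The proposition then holds with $\eta+2\eta'$ in place of $\eta$, because $W$ is 2-Lipschitz in $V$. This covers bounded continuous states with Lipschitz cost-to-go functions.

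**Wasserstein distance.** For a ground metric of diameter at most one, the Wasserstein ball of radius $\rho$ can place mass $\min\{1,\rho\}$ on any child. The argument of Step 1 then gives a worst-case gap of at least $\min\{1,\rho\}/2$ for every overlap.

**Limitations.** The negative results concern worst-case instances and bounds that are always valid. They do not apply to confidence bounds or to methods that inspect the constraints directly. The constant $C$ in our construction is large and depends on $d$, the tolerance, ϕ, $\rho$ and $T$. We have neither optimized it nor tested the construction numerically.

## 5 Conclusions

For nested ϕ-divergence DRO with at least two random stages, and under the assumptions of Section 2, small subproblems can certify arbitrarily small gaps exactly when their overlap reaches $(u_+/u_-)^{T-1}$. This gives a finite threshold for mean-CVaR. For the commonly used divergences, whose threshold is infinite, we determined the optimal order of the gap. One round of independent subproblems attains the threshold and these orders. Adaptive grouping, penalties and cuts cannot improve them within the model of Definition 1.

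Several questions remain. Smaller covers would make the construction easier to use, and their quality could be checked through the spectral property (E2). The dependence of the constants in Table 1 on $T$ is open. It would also be useful to identify structural conditions under which the variation and Wasserstein distances admit convergent bounds from small subgroups.

## A Proofs

### A.1 Proof of Lemma 1 (Properties of the one-step risk)

*Proof.* (a) The feasible pairs $(s,p)$ form a compact convex set, so $h$ is concave on $[0,1]$. It attains its largest possible value at $s=1$, so it is nondecreasing, and its extension by one is concave. Data processing gives $\mathcal R(\mathbf 1_A;q)\le h(q(A))$. Equality is attained by a likelihood ratio that is constant on $A$ and on its complement.

Finiteness of the divergence forces $h(s)/s\le u_+$. Conversely, for $1<u<u_+$, the divergence of $(us,1-us)$ from $(s,1-s)$ tends to zero as $s\downarrow0$. Hence $h(s)/s\to u_+$.

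If ϕ is superlinear and $h(0+)>0$, then $s\phi(h(s)/s)\to\infty$ as $s\downarrow0$, which contradicts feasibility. If ϕ is not superlinear, then $\phi(u)\le C_2u$ for $u\ge1$ and some constant $C_2$. For $0<s\le p$, the two-point divergence is then at most $C_2p+\phi(1-p)$. This is at most $\rho$ for a small fixed $p>0$, so $h(0+)\ge p$.

(b) Concavity in $q$ follows from the joint convexity of $\Delta_\phi$.

Let $\bar q$ be the coupling of $q$ and $q'$ that matches the quantiles of $V$. It satisfies $\mathbb E_{\bar q}|V_j-V_{j'}|=W(V;q,q')$. Thus $Z=|V_j-V'_{j'}|\in[0,1]$ satisfies

$$\mathbb E_{\bar q}Z\le W(V;q,q')+\mathbb E_{q'}|V-V'|.$$

Let $p$ attain $\mathcal R(V;q)$. By superlinearity, $p$ vanishes where $q$ does. Define $\bar p(j,j')=(p_j/q_j)\,\bar q(j,j')$. Then $\Delta_\phi(\bar p,\bar q)=\Delta_\phi(p,q)\le\rho$. By data processing, the second marginal of $\bar p$ is feasible for $\mathcal R(V';q')$, and $\bar p(Z>y)\le h(\bar q(Z>y))$ for every $y$. Therefore

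$$\mathcal R(V;q)-\mathcal R(V';q')\le\mathbb E_{\bar p}Z\le\int_0^1h\big(\bar q(Z>y)\big)\,dy\le h(\mathbb E_{\bar q}Z).$$

Exchanging the roles of the two coordinates proves (2). □

### A.2 Proof of Lemma 2 (Slots)

*Proof.* Let $a=\lceil B/M\rceil$, and add points of mass zero until there are $aM$ points. Suppose that $M'$ slots remain to be formed, from $aM'$ points of total mass $M'/M$. If $M'=1$, use all the remaining mass.

Otherwise, sort the points by increasing mass and consider windows of $a$ consecutive points. The first window has mass at most $1/M$, and the last has mass at least $1/M$. Hence some window has mass at most $1/M$ while the window shifted by one position has mass at least $1/M$. Take all the mass of the former window, and complete it to $1/M$ from the next point. After normalization, this is a slot supported on at most $a+1$ points. Delete the $a$ exhausted points and repeat. □

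### A.3 Proof of Lemma 3 (Balanced assignment)

*Proof.* We first construct a fractional assignment. If $f_{ij}=0$ for some $j$, assign $i$ entirely to that $j$. Otherwise, assign the fraction $x_{ij}=f_{ij}^{-1}/\sum_kf_{ik}^{-1}$ to each $j$. By the inequality between the harmonic and arithmetic means, this adds

$$\Big(\sum_kf_{ik}^{-1}\Big)^{-1}\le J^{-2}\sum_kf_{ik}$$

to every load. The polytope

$$\Big\{x\ge0:\ \sum_jx_{ij}=1\ \text{ for all }i,\quad\sum_if_{ij}x_{ij}\le d/J\ \text{ for all }j\Big\}$$

is therefore nonempty.

As in [10], consider a vertex. Its number of positive coordinates exceeds the number of indices $i$ by at most $J$, so at most $J$ indices are split. Assign these arbitrarily and keep the other assignments. Each load increases by at most $J\bar f$. □
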